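\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}

\title{The frequency of Kobayashi compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barmpalias and Downey showed that a real fails to be Martin-L\"of random exactly when it can be
computed from some oracle with use $u$ such that the gain $n-u(n)$ is unbounded above.
Their theorem does not say how often a gain occurs.
We show that there is a single function $F$, computable from the halting problem, such that every
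nonrandom real has an oracle computation whose largest gain on $[m,F(m)]$ tends to infinity with $m$.
Every nonrandom real also has two oracle computations such that the larger of the two gains at $n$
tends to infinity with $n$.

We then show that $F$ cannot be made computable, and that the two computations cannot be replaced by one.
There is a nonrandom real for which every computation with unbounded gain has $u(n)>n$
throughout intervals that outgrow any computable bound.
Finally, given a computable sequence of consecutive intervals and a computable function $g$,
we show that every nonrandom real can be computed with unbounded gain, and with $u(n)\leq n+g(k)$
somewhere in the $k$th interval for almost all $k$, if and only if $\sum_k 2^{-g(k)}$ is finite.
\end{abstract}

\section{Introduction}
A finite string is compressed by giving a shorter program that prints it.
For an infinite binary sequence, or \emph{real}, one possibility is to treat each prefix separately.
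If $K$ denotes prefix-free complexity, a real $X$ is called $c$-incompressible when
$K(X\restr_n)\geq n-c$ for all $n$, and by Schnorr's theorem $X$ is Martin-L\"of random exactly when
this holds for some $c$. Another possibility, proposed by Kobayashi \cite{Kob}, is to ask for one
infinite program whose prefixes print the prefixes of $X$. We study how often such a program can be
ahead of the real that it prints.

Below, \emph{random} without qualification means Martin-L\"of random, and logarithms have base $2$.
Standard facts about tests and supermartingales, and the Kraft--Chaitin theorem, can be found in \cite{DH}.

\subsection{Kobayashi compression and randomness}
\begin{defi}[Codes and gain]
A \emph{code} for $X$ is a pair $(\Phi,Y)$ of an oracle Turing machine and a real with $\Phi^Y=X$.
Its \emph{use} $u(n)$ is the least $m$ such that the computations of $X(0),\dots,X(n-1)$ query only
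positions below $m$. Its \emph{gain} at $n$ is $n-u(n)$.
The code \emph{compresses} $X$ if its gain is unbounded above.
\end{defi}
In this language, the main theorem of Barmpalias and Downey reads as follows.
\begin{thm}[{Barmpalias and Downey \cite[Theorem 1.4]{BD}}]\label{thm:BD}
A real is nonrandom if and only if some code compresses it.
\end{thm}
The code in their proof concatenates short descriptions of longer and longer prefixes of $X$.
A gain is guaranteed at the lengths of these prefixes. The spacing of these lengths depends on $X$,
and between them the use can be far larger than $n$.

For c.e.\ supermartingales there is no difference, as far as randomness is concerned, between
being unbounded along $X$ and tending to infinity along $X$.
One might expect the same of the gain, at least outside a sparse set of lengths.
We will see that this is true for pairs of codes, but false for single codes.

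\subsection{Oracle-use on blocks of lengths}
The following terminology expresses that a code regularly comes close to the identity use,
without prescribing the exact lengths at which it does so.
\begin{defi}[Schedules]
A \emph{schedule} consists of a computable strictly increasing sequence $(n_k)$ and a computable
function $g:\Nat\to\Nat$. Its \emph{blocks} are the intervals $I_k=[n_k,n_{k+1})$.
It is \emph{divergent} if $\sum_k2^{-g(k)}=\infty$.
A code is \emph{tight} on $I_k$ if $u(n)\leq n+g(k)$ for some $n\in I_k$.
\end{defi}
If $n_k=k$, tightness on all blocks is the usual requirement that the use be bounded by $n+g(n)$.
For longer blocks the requirement is weaker, and the length that witnesses it may depend on the oracle.

\subsection{Previous work on compression by oracle computations}
Antecedents of Theorem \ref{thm:BD}, due to Habart and to Day, are discussed in \cite{BD}.
Doty \cite{Doty} identified the optimal lower and upper limits of $u(n)/n$ with the effective
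Hausdorff and packing dimensions of $X$.
Much finer bounds were obtained by Barmpalias and Lewis-Pye \cite{BL18,BL19}.
\begin{thm}[{Barmpalias and Lewis-Pye \cite[Theorem 1.3]{BL19}}]\label{thm:BL}
Let $J$ be a computable function from strings to $\Nat$ with $\sum_\rho2^{-J(\rho)}<\infty$.
Every real $X$ has a code with a random oracle and with use $u(n)\leq\min_{i\geq n}J(X\restr_i)$.
\end{thm}
They also obtained the bound $\min_{i\geq n}(K(X\restr_i)+\log i)$.
Shen \cite{Shen} simplified their method, and a different approach due to Levin is explained in \cite{BS}.
These bounds do not answer our question. Given any function $F$, we can alternate long random stretches
with long runs of zeros to obtain a nonrandom $X$ for which $\min_{i\geq n}K(X\restr_i)-n$ is
as large as we like throughout infinitely many intervals $[m,F(m)]$.
On these intervals the bounds above give no gain at all.

The closest lower bound is due to Barmpalias, Lewis-Pye and Teutsch \cite{BLT}.
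They proved that if $g$ is computable and nondecreasing with $\sum_n2^{-g(n)}=\infty$, then comeager
many reals are not computable from any random oracle with use $n+g(n)$.
For this they showed that each c.e.\ supermartingale whose values at length $n$ are multiples of
$2^{-g(n)}$ is bounded on some nonrandom real.
Their theorem gives infinitely many individual lengths at which the use is large.

\subsection{Our results}
Section \ref{sec:pos} states the strengthened characterizations of randomness,
and Section \ref{sec:neg} states their limits.

\subsubsection{Frequent compression of nonrandom reals}\label{sec:pos}
Our main result strengthens Theorem \ref{thm:BD} in two ways.
\begin{thm}[Frequent compression and Turing reductions]\label{thm:main}
There is a function $F\leq_T\emptyset'$ such that the following are equivalent for every real $X$:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $X$ is not Martin-L\"of random;
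\item $X$ has a code whose use $u$ satisfies
$\displaystyle\lim_{m\to\infty}\ \max_{m\leq n\leq F(m)}\big(n-u(n)\big)=\infty$;
\item $X$ has two codes whose uses $u_0,u_1$ satisfy
$\displaystyle\lim_{n\to\infty}\big(n-\min\{u_0(n),u_1(n)\}\big)=\infty$.
\end{enumerate}
In (b) and (c) the machines can be chosen independently of $X$, and the oracles can be chosen
Turing equivalent to $X$.
\end{thm}
The point of (b) is that one bound on the gaps serves all nonrandom reals, however slowly
their randomness deficiency grows. Its proof needs a new allocation of code space.
Clause (c) has a short proof, and it implies that one code can be made to gain on any set of lengths
that is given in advance.
\begin{coro}\label{coro}
Let $S\subseteq\Nat$ be infinite, and not necessarily computable.
A real is random if and only if each of its codes has gain bounded above on $S$.
\end{coro}
Barmpalias and Downey also proved versions of Theorem \ref{thm:BD} for strong reducibilities
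\cite[Theorems 1.5 and 1.7]{BD}. A real $X$ fails to be \emph{granularly random} if there are a
computable strictly increasing $v$ and uniformly c.e.\ sets $V_j\subseteq\{0,1\}^{v(j)}$ such that
$|V_j|\leq2^{v(j)-j}$ and $X\restr_{v(j)}\in V_j$ for all $j$.
It fails to be \emph{Kurtz random} if this holds with uniformly decidable sets $V_j$.
Clause (c) carries over to both notions.
\begin{thm}[Pairs of strong reductions]\label{thm:strong}
A real fails to be granularly random if and only if it has two codes whose uses are bounded by
computable functions $f_0,f_1$ with $n-\min\{f_0(n),f_1(n)\}\to\infty$.
It fails to be Kurtz random if and only if this holds with machines that are total, and respect
these bounds, on every oracle.
\end{thm}

\subsubsection{Limits on the frequency of compression}\label{sec:neg}
\begin{thm}[No computable bound on the gaps]\label{thm:gaps}
There is a nonrandom real $X$ with the following property. If $u$ is the use of a code that compresses
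$X$, $c\in\Nat$, and $G$ is a computable function with $G(m)\geq m$, then there are infinitely many $m$
such that
\[
u(n)>n+c\quad\text{for all } n\in[m,G(m)].
\]
\end{thm}
So $F$ in Theorem \ref{thm:main}(b) cannot be computable, even if it is allowed to depend on $X$.
Also, one code does not suffice in Theorem \ref{thm:main}(c).
Indeed, taking $G(m)=m^2$ we see that for each code that compresses this real, the lengths with
nonnegative gain form a set of lower density $0$.

Our last result determines how much extra use is needed in order to keep to a computable
sequence of blocks.
\begin{thm}[The cost of a schedule]\label{thm:cost}
The following are equivalent for every schedule:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $\sum_k2^{-g(k)}$ is finite;
\item every nonrandom real is compressed by a code that is tight on all but finitely many blocks;
\item every real has finitely many codes with random oracles such that, for all but finitely many $k$,
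one of them is tight on $I_k$.
\end{enumerate}
If (a) fails, then the counterexamples to (c) form a comeager class.
\end{thm}
The implications from (a) follow directly from Theorem \ref{thm:BL}, and our contribution is the converses.
For one-point blocks and nondecreasing $g$, the implication from (c) with a single code is the theorem
of \cite{BLT}, and the implication from (b) is close to their result on supermartingales.
For longer blocks, tightness no longer forces the values of the associated supermartingale to be
multiples of $2^{-g(k)}$, and we use a different argument.

Nonrandom reals form a comeager class. Hence the case $n_k=k$, $g=0$ shows that the two oracles in
Theorem \ref{thm:main}(c) cannot in general both be random.
For another example take $n_k=(k+2)!$ and $g(k)=\lceil\log\log n_{k+1}\rceil$.
This schedule is divergent, so some nonrandom real can only be compressed by codes with
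$u(n)>n+\log\log n$ on a set of upper density $1$.
We do not know whether $\log\log n$ can be replaced by $\log n$ in this last statement.

\section{Characterizations of randomness by frequent compression}
We write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$. Lebesgue measure is denoted by $\mu$,
and the measure of a set of strings is that of the open class it generates.

Fix a universal Martin-L\"of test $(U_i)$ with $\mu(U_i)\leq2^{-i}$.
Let $D_i$ consist of the minimal strings $\sigma$ such that a prefix of $\sigma$ enters $U_i$ within
$|\sigma|$ steps. This standard padding gives uniformly decidable prefix-free sets with
$\mu(D_i)\leq2^{-i}$, each of which contains a prefix of every nonrandom real.
The next observation goes back to Ku\v{c}era \cite{Kuc}.
\begin{lem}\label{lem:parse}
Let $P$ be a decidable prefix-free set of nonempty strings that contains a prefix of every nonrandom real.
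Then each nonrandom $X$ is a concatenation $\sigma_0\sigma_1\cdots$ of members of $P$, and $X$ computes
the sequence $(\sigma_j)$.
\end{lem}
\begin{proof}
Every tail of $X$ is nonrandom, so it has a unique prefix in $P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{coro}}
Each of (b) and (c) provides a code that compresses $X$, so each implies (a) by Theorem \ref{thm:BD}.
Given (c) and an infinite set $S$, one of the two gains is unbounded above on $S$.
Hence Corollary \ref{coro} follows from Theorems \ref{thm:main} and \ref{thm:BD}.
Two implications remain.

\paragraph{Proof that (a) implies (c).}
We have $\sum_{\sigma\in D_1}2^{1-|\sigma|}\leq1$. So the Kraft--Chaitin theorem gives a computable
injection $\sigma\mapsto\sigma^\ast$ on $D_1$ with prefix-free range and $|\sigma^\ast|=|\sigma|-1$.
Recall that a word from a c.e.\ prefix-free set can be read from the oracle without querying any later bit.
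Having read $q$, we wait for a word $q'\succeq q$ to be enumerated, stop if $q'=q$, and otherwise read
one more bit and repeat.

Write $X=\sigma_0\sigma_1\cdots$ with $\sigma_j\in D_1$, and put
\[
Y_0=\sigma_0^\ast\,\sigma_1\,\sigma_2^\ast\,\sigma_3\cdots,\qquad
Y_1=\sigma_0\,\sigma_1^\ast\,\sigma_2\,\sigma_3^\ast\cdots .
\]
The machine for $Y_i$ alternates between two tasks. In one it reads a word $\sigma^\ast$ and prints $\sigma$.
In the other it copies bits one at a time, until the copied string is in $D_1$.
Each $\sigma_j$ is copied by one of the two machines, and that machine has already saved
$\lceil j/2\rceil$ bits. So if the $n$th bit of $X$ lies in $\sigma_j$, then
$n-\min\{u_0(n),u_1(n)\}\geq j/2$. Both oracles are computable from $X$. This proves (c).

\paragraph{Proof that (a) implies (b): the plan.}
We build a decoder that prints a prefix of any nonrandom real at a saving of one bit, and we run it repeatedly.
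By default the decoder copies its input. At certain outputs, called depots, one pattern of input bits
is reserved as an escape, after which the decoder reads an address and prints a long string at once.
These jumps create the gaps, so we want each depot to have only finitely many addresses.

To achieve this we pass later demands on to later depots, and replace depots when they fill up.
A string that is displaced by an escape pattern needs an address of its own.
However, opening a depot costs exactly as much space as the depot supplies, so only unused space is lost.
Allocating code space through intermediaries is an idea from \cite{BL19,Shen}.
Here the intermediaries also move, in the manner of movable markers.

\paragraph{The allocation of space.}
For $j\geq1$ put
\[
w_j=j+4,\qquad \epsilon_j=2^{-w_j},\qquad R_j=5\epsilon_j^{-2},
\]
so that $\sum_j\epsilon_j=1/16$. Fix a computable sequence $j(1),j(2),\dots$ of positive integers in which
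each occurs infinitely often. Let $L_1=3$ and $L_{s+1}=L_s+w_{j(s)}+3$.

Some strings will be declared \emph{terminal}, and some will be declared \emph{depots}.
A depot has a \emph{rank} and a \emph{capacity}. Initially the only depot is the empty string, called the
\emph{root}, with rank $0$ and capacity $1$.
A \emph{request} consists of a string, a weight, and a rank in $\{1,2,\dots,\infty\}$.
Requests are issued one at a time, and each is immediately assigned to a depot.
The \emph{load} of a depot is the total weight assigned to it.
A depot of positive rank is \emph{open} while its load is below its capacity, and \emph{full} afterwards.
The rule for assignment is as follows.
\begin{quote}
A request of rank $r$ for $\tau$ goes to an open depot $\rho\preceq\tau$ of the largest possible
positive rank below $r$. If there is no such depot, it goes to the root.
\end{quote}
Call a string \emph{live} if none of its prefixes, including itself, has been declared terminal.
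Stage $s\geq1$ has two steps.
\begin{enumerate}[\hspace{0.5cm}(1)]
\item Consider each live $\sigma$ of length $L_s$. If $\sigma$ has a prefix in $D_4$, or for some $j\geq 1$
more than $R_j$ of its prefixes are depots of rank $j$, declare $\sigma$ terminal and issue a request
for $\sigma$ of weight $4\cdot2^{-|\sigma|}$ and rank $\infty$.
\item Let $j=j(s)$. Consider each live $\rho$ of length $L_s$ that does not extend an open depot of rank $j$.
Declare $\rho$ a depot of rank $j$ and capacity $\epsilon_j2^{-|\rho|}$. Issue a request for its
\emph{escape string} $\rho1^{w_j}$, of weight $\epsilon_j2^{-|\rho|}$ and rank $j$.
\end{enumerate}
The construction is computable. The set $T$ of terminal strings is decidable and prefix-free, and it
contains a prefix of every nonrandom real. The depots and their ranks are also decidable.

Step (2) does not change the load of any depot of rank $j(s)$. In particular, a depot receives requests
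only at stages after its creation. When a depot of rank $j$ is created, all depots of rank $j$ that it
properly extends are full. Hence
\begin{equation}\label{eq:antichain}
\text{at every moment, the open depots of rank $j$ are pairwise incomparable.}
\end{equation}

\begin{lem}\label{lem:space}
The load of a depot never exceeds its capacity.
\end{lem}
\begin{proof}
The weights of successive requests form a nonincreasing sequence of powers of $2$. The capacity of a depot
of positive rank equals the weight of the request issued at its creation. So its unused capacity is always
a multiple of the weight of the current request, and if it is open then the request fits.
It remains to deal with the root.

Consider the end of any stage. Let $\mathrm{load}_j$ and $\mathrm{cap}_j$ be the total load and the total
capacity of the depots of rank $j$. By \eqref{eq:antichain} we have
$\mathrm{cap}_j-\mathrm{load}_j\leq\epsilon_j$ for $j\geq1$.
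Now let $j\geq0$. Depots of rank at least $j$ receive only requests of rank greater than $j$, and these
have total weight at most $4\mu(T)+\sum_{i>j}\mathrm{cap}_i$.
Subtracting the loads of the ranks above $j$, we obtain
\begin{equation}\label{eq:load}
\mathrm{load}_j\ \leq\ 4\mu(T)+\sum_{i>j}(\mathrm{cap}_i-\mathrm{load}_i)\ \leq\ 4\mu(T)+\tfrac1{16}.
\end{equation}
In particular $\mathrm{load}_j\leq5$. So for $j\geq1$ the sum of $2^{-|\rho|}$ over all depots $\rho$ of
rank $j$ that ever become full is at most $5/\epsilon_j$.
A real that extends more than $R_j$ depots of rank $j$ extends at least $R_j$ that become full.
By Markov's inequality such reals have measure at most $5/(\epsilon_jR_j)=\epsilon_j$. Therefore
\[
\mu(T)\leq\mu(D_4)+\sum_j\epsilon_j\leq\tfrac18,
\]
and \eqref{eq:load} gives $\mathrm{load}_0\leq9/16$.
\end{proof}

\begin{lem}\label{lem:finite}
There are finitely many depots of each rank, and each depot receives finitely many requests.
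\end{lem}
\begin{proof}
Fix $j\geq1$ and order the depots of rank $j$ by extension. By step (1), a chain has at most $R_j+1$ members.
At the first stage $s$ with $j(s)=j$, all live strings of length $L_s$ become depots of rank $j$.
Every later depot extends one of them, so there are finitely many minimal depots of rank $j$.

Next let $\rho$ have rank $j$, and suppose that $s$ is the first stage at which a proper extension of $\rho$
becomes a depot of rank $j$. In step (2) of this stage, $\rho$ and its predecessors of rank $j$ are full.
So all live extensions of $\rho$ of length $L_s$ become depots of rank $j$, and every later depot above
$\rho$ extends one of them. Thus $\rho$ has finitely many immediate successors.
It follows that there are finitely many depots of rank $j$.

For the second claim, consider a depot of rank $j-1$, where $j\geq1$.
Choose a stage $t$ with $j(t)=j$ such that from stage $t$ on no depot of rank $j$ is created or becomes full.
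Every string of length $L_t$ that is live at the end of stage $t$ extends an open depot of rank $j$,
and this depot stays open. Every string requested after stage $t$ extends such a live string.
Hence after stage $t$ all requests of rank greater than $j$ go to depots of rank at least $j$.
By the first claim there are only finitely many requests of rank at most $j$.
So our depot receives finitely many requests.
\end{proof}

\paragraph{The decoder.}
If a request of weight $2^{-e}$ is assigned to a depot of capacity $2^{-f}$, give it an \emph{address} of
length $e-f$. By Lemma \ref{lem:space} and the Kraft--Chaitin theorem we can do this effectively, so that the
addresses at each depot are distinct and form a prefix-free set.

The decoder starts with empty output and reads one bit. On $0$ it enters copy mode, and on $1$ it performs a
lookup at the root.
\begin{itemize}
\item \emph{Copy mode}, with current output $\rho$. If $\rho$ is not a depot of positive rank, read one bit
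and print it. If $\rho$ is a depot of rank $j\geq1$, read $w_j$ bits. If they are all $1$, perform a lookup
at $\rho$, and otherwise print them and stay in copy mode.
\item \emph{Lookup} at $\rho$. Read an address at $\rho$, and extend the output to the string $\tau$ of the
corresponding request. If that request has rank $\infty$, halt. Otherwise enter copy mode.
\end{itemize}
Between moves in copy mode, with output $\rho$, exactly $|\rho|+1$ bits have been read.
To see this by induction, note that a lookup at a depot of capacity $2^{-f}$ starts when $1+f$ bits have
been read. So the lookup of a request of weight $2^{-e}$ ends when $1+e$ bits have been read, and for an
escape string $\tau$ we have $e=|\tau|$. For a terminal string $\sigma$ we have $e=|\sigma|-2$.
So if the decoder halts with output $\sigma$, it has read $|\sigma|-1$ bits.

We claim that every request is looked up on some input, and that every depot of positive rank is reached in
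copy mode on some input. We use induction on the stage $s$ of their creation.
A request from stage $s$ is assigned to the root or to a depot from an earlier stage. So some input starts a
lookup at that depot, and we append the address.

Now let $\rho$ be a depot from stage $s$. Let $\pi$ be the longest escape string that is a prefix of $\rho$,
or the empty string if there is none. Some input leads to copy mode with output $\pi$. This holds by the
induction hypothesis in the first case, and by the input $0$ in the second. Append the remaining bits of $\rho$.
Suppose that on the way the decoder meets a depot $\rho'\prec\rho$ of rank $j\geq1$.
The next $w_j$ bits lie within $\rho$ by the spacing of $(L_s)$, and they are not all $1$ by the choice of $\pi$.
So the decoder copies until its output is $\rho$. This proves the claim.

It follows that for each $\sigma\in T$ we can effectively find an input $p(\sigma)$ of length $|\sigma|-1$
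on which the decoder halts with output $\sigma$.

\paragraph{The bound on the gaps.}
Let $H(n)$ be the largest of the following numbers: $n+1$, the lengths of the escape strings of depots of
length at most $n$, and the lengths of the strings whose requests are assigned to depots of length at most $n$.
By Lemma \ref{lem:finite} this is the maximum of a finite set, and the set is c.e.\ uniformly in $n$.
So $H\leq_T\emptyset'$. Also $H$ is nondecreasing. Put
\[
F(m)=m+H(m).
\]
A \emph{pause} of the decoder is its start, a moment between moves in copy mode, or its halt.
At a pause with output length $n$ it has read at most $n+1$ bits, and at the next pause its output has
length at most $H(n)$.

Let $X$ be nonrandom. By Lemma \ref{lem:parse} write $X=\sigma_0\sigma_1\cdots$ with $\sigma_i\in T$, and let
$Y=p(\sigma_0)p(\sigma_1)\cdots$. Then $Y\leq_TX$. Let $\Phi$ run the decoder repeatedly, each time on the
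unread part of the oracle, and concatenate the outputs. Then $\Phi^Y=X$.

Given $m$, consider the last pause at which the total output has length at most $m$.
It is not a halt, since each halt is followed by a start.
Suppose that $i$ runs were completed before this pause. They printed some number $m'\leq m$ of bits, and
they read $m'-i$ bits. At the next pause the total output has a length $n$ such that
\[
m<n\leq m'+H(m-m')\leq F(m)\qquad\text{and}\qquad u(n)\leq n-i+1.
\]
Since $i\to\infty$ as $m\to\infty$, this proves (b) and completes the proof of Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:strong}}
Let $v$ and $(V_j)$ witness that $X$ is not granularly random. Put $m_0=0$ and $m_{j+1}=v(m_j+1)$, and let
$\sigma_j$ be the segment of $X$ on the positions in $[m_j,m_{j+1})$.
The set $V_{m_j+1}$ has at most $2^{|\sigma_j|-1}$ members. So the place of $X\restr_{m_{j+1}}$ in its
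enumeration can be written as a string $\sigma_j^\ast$ of length $|\sigma_j|-1$.

Form $Y_0,Y_1$ from these strings as in the proof of Theorem \ref{thm:main}(c).
As before, the larger of the two gains tends to infinity. All segment lengths are now computable, so the
two uses have computable bounds with the required property, valid for every oracle.
If the $V_j$ are uniformly decidable, we make the machines total by printing zeros when
$\sigma_j^\ast$ does not name a member of $V_{m_j+1}$.

Conversely, given two such codes, $n-f_i(n)$ is unbounded above for some $i<2$.
Compute a strictly increasing $v$ with $f_i(v(j))\leq v(j)-j$. Let $V_j$ consist of the strings of length
$v(j)$ that the $i$th machine prints, on some oracle, with use at most $f_i(v(j))$.
These sets witness that $X$ is not granularly random. They are uniformly decidable if the machine is total
and respects $f_i$ on every oracle.

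\section{Lower bounds on the use over long intervals}
Given an oracle machine $\Psi$, let $\Psi_s^Z$ be the longest binary string $\Psi^Z(0)\cdots\Psi^Z(n-1)$ with
$n\leq s$ whose bits are each computed within $s$ steps. We identify $\Psi^Z$ with the finite or infinite
limit of these strings, and write $u^Z(n)$ for the use of its first $n$ bits. Put
\[
A_s(\rho)=\{Z:\rho\preceq\Psi^Z_s\},\qquad M_s(\rho)=2^{|\rho|}\mu(A_s(\rho)).
\]
The sets $A_s(\rho)$ are clopen, uniformly computable and increasing in $s$, and each $M_s$ is a supermartingale.
Limits are denoted by dropping $s$, and we write $M_\Psi$ when the machine has to be shown.
If $(\Psi,Y)$ is a code for $X$, every oracle that agrees with $Y$ below $u(n)$ lies in $A(X\restr_n)$. Hence
\begin{equation}\label{eq:gain}
2^{n-u(n)}\leq M_\Psi(X\restr_n).
\end{equation}
Given a schedule, call $Z$ \emph{tight} on $I_k$ if $\Psi^Z$ has length at least $n_{k+1}$ and
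$u^Z(n)\leq n+g(k)$ for some $n\in I_k$. For $|\rho|\geq n_{k+1}$, define $A^k_s(\rho)$ and $M^k_s(\rho)$ as
above, but counting only the oracles that are tight on $I_k$. These are also uniformly computable.

\subsection{A lemma on divergent schedules}
The lower bounds all rest on the following finite statement.
\begin{lem}\label{lem:game}
Fix a divergent schedule, a machine $\Psi$, a string $\sigma$, and rationals $0<a<b$ with $M(\sigma)\leq a$.
There are uniformly c.e.\ sets $V_i$ of pairs $(k,\tau)$, where $\sigma\prec\tau$ and
$|\sigma|<n_k<n_{k+1}<|\tau|$, such that $\sum_{(k,\tau)\in V_i}2^{-|\tau|}\leq2^{-i}$ and each $V_i$ contains a
pair $(k,\tau)$ with the following properties:
\begin{enumerate}[\hspace{0.5cm}(i)]
\item $M(\rho)\leq b$ whenever $\sigma\preceq\rho\preceq\tau$ and $|\rho|\leq n_{k+1}$;
\item $M^k(\rho)\leq b$ whenever $\rho\preceq\tau$ and $|\rho|>n_{k+1}$.
\end{enumerate}
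\end{lem}
The idea is that an oracle which crosses a block tightly takes a whole cylinder of oracles with it.
So a sparse set of strings beyond the block forces $\Psi$ to commit much more measure than we spend.
We visit the blocks from right to left, so that this measure is never counted twice.

\begin{proof}
Put $\beta=(b-a)/2$, $\theta=1-a/(b-\beta)$ and $x_k=2^{-g(k)}$.
We use the scaled measure $\nu=2^{|\sigma|}\mu$, both for oracles and for strings, so that $\nu(A(\sigma))\leq a$. Let
\[
C=\frac{4a}{\theta}\Big(1+\frac1\beta\Big).
\]
Given $i$, compute $d\geq1$ with $(C+1)2^{-d}\leq2^{-i}$. Then compute $k_0\leq k_1$ with $n_{k_0}>|\sigma|$ and
\begin{equation}\label{eq:long}
\sum_{k=k_0}^{k_1}x_k\ >\ C+\frac{24a\,2^d}{\beta\theta^2}.
\end{equation}
Say that a pair is \emph{refuted} at stage $t$ if (i) or (ii) fails with $M_t,M_t^k$ in place of $M,M^k$.
A pair that is never refuted satisfies (i) and (ii).

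\emph{The enumeration of $V_i$.}
There are rounds $k=k_1,k_1-1,\dots,k_0$, in this order. The first starts at stage $0$, and each later one
starts at the stage at which its predecessor ends. Suppose that round $k$ starts at stage $s$.
Let $h=g(k)+d$, and let $Q$ be the set of extensions of $\sigma$ of length $n_{k+1}$.
For each $\eta\in\{0,1\}^h$ put
\begin{align*}
P_\eta&=\{v\in Q: M_s(\rho)\leq b-\beta\text{ whenever }\sigma\preceq\rho\preceq v\eta\},\\
B_\eta&=\{Z:|\Psi_s^Z|\geq n_k\text{ and }\Psi^Z_s\preceq v\eta\text{ for some }v\in Q\}.
\end{align*}
Look for $\eta$ such that
\begin{equation}\label{eq:eta}
\nu(P_\eta)\geq\theta/2\qquad\text{and}\qquad\nu(B_\eta)\leq\beta\theta2^{-h}/4 .
\end{equation}
If there is none, the round is \emph{skipped} and ends at once.
Otherwise take the least such $\eta$, and enumerate $(k,v\eta)$ into $V_i$ for each $v\in P_\eta$.
This adds weight at most $2^{-h}=2^{-d}x_k$. Then wait for a stage $t\geq s$ at which all these pairs are
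refuted. If it appears, the round is \emph{completed} and ends at stage $t$.

\emph{Completed rounds.}
Consider a completed round $k$, with $s,t,h,\eta$ as above. We split $P_\eta$ into three parts.

Let $P^1$ consist of those $v\in P_\eta$ for which $M_t(\rho)>b$ for some $\rho$ with $\sigma\preceq\rho\preceq v$.
Let $E_k$ be the union of the sets $A_t(\rho)\setminus A_s(\rho)$ over the minimal such strings $\rho$.
These strings are pairwise incomparable, they cover $P^1$, and each has $M_s(\rho)\leq b-\beta$. So
\begin{equation}\label{eq:P1}
\nu(E_k)\geq\beta\,\nu(P^1).
\end{equation}
For each other $v\in P_\eta$, choose $\rho$ with $v\prec\rho\preceq v\eta$ and $M^k_t(\rho)>b$, and put
$W_v=A^k_t(\rho)\setminus A_s(\rho)$. The sets $W_v$ are pairwise disjoint, and
$\mu(W_v)\geq\beta2^{-|v|-h}$. For each $Z\in W_v$ the string $\Psi^Z_s$ is a prefix of $v\eta$.
Put $v$ in $P^2$ if some $Z\in W_v$ has $|\Psi_s^Z|<n_k$, and in $P^3$ otherwise.

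For $v\in P^3$ we have $W_v\subseteq B_\eta$. So $\beta2^{-h}\nu(P^3)\leq\nu(B_\eta)$, and \eqref{eq:eta} gives
$\nu(P^3)\leq\theta/4$. Hence
\begin{equation}\label{eq:P12}
\nu(P^1)+\nu(P^2)\geq\theta/4 .
\end{equation}
To estimate $P^2$, let
\[
N_k=\{Z\in A(\sigma):|\Psi^Z_s|<n_k\leq|\Psi^Z_t|\}.
\]
Given $v\in P^2$, choose $Z\in W_v$ with $|\Psi^Z_s|<n_k$, and $n(v)\in I_k$ with $u^Z(n(v))\leq n(v)+g(k)$.
Every oracle that agrees with $Z$ below $n(v)+g(k)$ performs the same first $n(v)$ computations as $Z$.
All these oracles therefore lie in $N_k\cap A(v\restr_{n(v)})$, so this set has measure at least $x_k2^{-n(v)}$.
The minimal strings among the $v\restr_{n(v)}$ are pairwise incomparable and cover $P^2$.
Summing over them gives
\begin{equation}\label{eq:P2}
\nu(N_k)\geq x_k\,\nu(P^2).
\end{equation}
Since $x_k\leq1$, inequalities \eqref{eq:P1}--\eqref{eq:P2} yield
$\theta x_k/4\leq\nu(E_k)/\beta+\nu(N_k)$.

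The sets $N_k$ are pairwise disjoint. Indeed, at the start of a later round $k'<k$, a member of $N_k$ already
has output of length at least $n_k>n_{k'}$.
The sets $E_k$ are also pairwise disjoint. Suppose that $Z$ belongs to $E_k$ through $\rho$, and to $E_{k'}$
through $\rho'$ in a later round $k'$. At the start of round $k'$ the output of $Z$ extends $\rho$ but not
$\rho'$, so $\rho\prec\rho'$. By then the approximation to $M(\rho)$ exceeds $b$, so no string selected in
round $k'$ extends $\rho$. This contradicts the choice of $\rho'$.

All the sets $E_k,N_k$ are contained in $A(\sigma)$. Summing over the completed rounds, we obtain
\begin{equation}\label{eq:completed}
\sum_{k\text{ completed}}x_k\leq C.
\end{equation}
At most one round starts and never ends. So $V_i$ has weight at most $(C+1)2^{-d}\leq2^{-i}$.

\emph{Skipped rounds.}
If round $k$ starts at stage $s$, define for $Z\in A(\sigma)$
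\[
\varphi_k(Z)=\begin{cases}
0&\text{if }|\Psi^Z_s|<n_k,\\
2^{-\max\{0,\,|\Psi^Z_s|-n_{k+1}\}}&\text{otherwise.}
\end{cases}
\]
We have $B_\eta\subseteq A(\sigma)$, and the proportion of strings $\eta$ with $Z\in B_\eta$ is at most $\varphi_k(Z)$.

By Kolmogorov's inequality for $M_s$ above $\sigma$, the average of $\nu(P_\eta)$ over all $\eta$ is at least
$\theta$. Since $\nu(P_\eta)\leq1$, a proportion of at least $\theta/2$ of the strings $\eta$ satisfies the
first inequality of \eqref{eq:eta}. If the round is skipped, all of these violate the second inequality.
Averaging $\nu(B_\eta)$ over $\eta$ then gives
\[
\int_{A(\sigma)}\varphi_k\,d\nu\ \geq\ \beta\theta^2\,2^{-d}x_k/8 .
\]
On the other hand, $\sum_k\varphi_k(Z)\leq3$ for each $Z$. To see this, let $k$ be the first round, in order of
time, with $\varphi_k(Z)>0$. From then on the output of $Z$ has length at least $n_k$.
For $r\geq1$ we have $n_k-n_{k-r+1}\geq r-1$, so $\varphi_{k-r}(Z)\leq2^{1-r}$.
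Integrating over $A(\sigma)$, we conclude that
\begin{equation}\label{eq:skipped}
\sum_{k\text{ skipped}}x_k\leq\frac{24a\,2^d}{\beta\theta^2}.
\end{equation}
By \eqref{eq:long}, \eqref{eq:completed} and \eqref{eq:skipped}, some round starts and never ends.
A refuted pair stays refuted, so one of the finitely many pairs of this round is never refuted.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gaps}}
Say that a machine $\Psi$ \emph{obeys} a schedule if, for each $k$, every oracle $Z$ for which $\Psi^Z$ has
length at least $n_{k+1}$ is tight on $I_k$. For such a machine $M^k(\rho)=M(\rho)$ whenever $|\rho|\geq n_{k+1}$.

Call a nonempty family of divergent schedules \emph{directed} if it has the following two properties.
It is closed under adding a constant to $g$. For any two members there is a third, which is obeyed by every
machine that obeys either of the two.
The passage from a finite game to a real in the next lemma follows the scheme used for restricted
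supermartingales by Muchnik \cite{Much} and by Barmpalias and Liu \cite{BLiu}.

\begin{lem}\label{lem:real}
For every directed family $\mathcal F$ there is a nonrandom real $X$ such that no code which compresses $X$
is tight on all but finitely many blocks of a schedule in $\mathcal F$.
\end{lem}
\begin{proof}
Let $\Psi_0,\Psi_1,\dots$ list, not necessarily effectively, the machines that obey some member of $\mathcal F$.
Fix rationals $0<a_0<b_0<a_1<b_1<\dots<1$. We choose integers $r_j\geq1$ and nonempty strings
$\sigma_0\prec\sigma_1\prec\cdots$, starting with $\sigma_0=0$.

Let $\Theta_j$ be the machine that simulates $\Psi_e^Z$ on the oracle $1^e0^{r_e}Z$ for each $e\leq j$, and
diverges on all other oracles. Since $\mathcal F$ is directed, $\Theta_j$ obeys a member of $\mathcal F$.
For nonempty $\rho$ we have
\[
M_{\Theta_j}(\rho)=\sum_{e\leq j}2^{-e-r_e}M_{\Psi_e}(\rho).
\]
Suppose that $\sigma_j$ has been chosen, with $M_{\Theta_{j-1}}(\sigma_j)\leq b_{j-1}$ if $j>0$.
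Choose $r_j$ so large that $M_{\Theta_j}(\sigma_j)\leq a_j$.
Apply Lemma \ref{lem:game} to $\Theta_j,\sigma_j,a_j,b_j$ and a member of $\mathcal F$ that $\Theta_j$ obeys.
Since $\sum_i\sum_{(k,\tau)\in V_{2i}}2^{i-|\tau|}\leq2$, the Kraft--Chaitin theorem gives
$K(\tau)\leq|\tau|-i+O(1)$ for $(k,\tau)\in V_{2i}$, with a constant independent of $i$.
Taking $i$ large, we obtain $\sigma_{j+1}\succ\sigma_j$ such that
\[
K(\sigma_{j+1})\leq|\sigma_{j+1}|-j
\qquad\text{and}\qquad
M_{\Theta_j}(\rho)\leq b_j\ \text{ whenever }\sigma_j\preceq\rho\preceq\sigma_{j+1}.
\]
The real $X=\bigcup_j\sigma_j$ is nonrandom, and $M_{\Psi_e}(X\restr_n)\leq2^{e+r_e}$ for all $n\geq|\sigma_e|$.
By \eqref{eq:gain}, no code with machine $\Psi_e$ compresses $X$.

Finally, let $(\Phi,Y)$ be a code for $X$ that is tight on all but finitely many blocks of a schedule in
$\mathcal F$. After adding a constant to $g$, it is tight on all blocks. Modify $\Phi$ as follows.
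On input $n$, run $\Phi$ on the inputs $0,\dots,n$, and return the last answer only if the tightness
inequality is met somewhere in each block $I_k$ with $n_{k+1}\leq n+1$.
The new machine obeys the schedule, so it is some $\Psi_e$. It computes $X$ from $Y$ with the same use as $\Phi$.
Hence $(\Phi,Y)$ does not compress $X$.
\end{proof}

The family of all schedules with constant $g$ is directed. Given two of them, we take the larger constant,
and compute blocks each of which contains a block of both.
Let $X$ be the real given by Lemma \ref{lem:real} for this family.
Given $G$ and $c$ as in Theorem \ref{thm:gaps}, put $n_0=0$, $n_{k+1}=G(n_k)+1$ and $g(k)=c$.
A code that compresses $X$ fails to be tight on infinitely many of the blocks $[n_k,G(n_k)]$, as required.

\subsection{Proof of Theorem \ref{thm:cost}}
\paragraph{Proof that (a) implies (b) and (c).}
Let $J(\rho)$ be the least of the following numbers: $2|\rho|$; the number $|\rho|+g(k)$, if $|\rho|=n_k$;
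and the numbers $|\rho|-i$ such that $1\leq i\leq|\rho|$ and $\rho\in D_{2i}$.
Then $J$ is computable and
\[
\sum_\rho2^{-J(\rho)}\leq2+\sum_k2^{-g(k)}+\sum_{i\geq1}2^{-i}<\infty .
\]
By Theorem \ref{thm:BL}, every $X$ has a code with a random oracle and with $u(n)\leq J(X\restr_n)$.
This code is tight on every block. If $X$ is nonrandom then it has a prefix in each $D_{2i}$, so the code
compresses $X$.

\paragraph{Proof that $\neg$(a) implies $\neg$(b).}
If the schedule is divergent, the schedules obtained from it by adding constants to $g$ form a directed family.
Lemma \ref{lem:real} provides a counterexample to (b).

\paragraph{Proof that $\neg$(a) implies $\neg$(c).}
Fix a machine $\Psi$ and $c\in\Nat$, and consider the divergent schedule with $g+c$ in place of $g$.
Say that a string $\tau$ \emph{excludes} $k$ if no $c$-incompressible $Z$ with $\tau\preceq\Psi^Z$ is tight on
$I_k$ for this schedule. We claim that every string $\sigma$ has an extension that excludes some $k$ with
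$n_k>|\sigma|$.

Apply Lemma \ref{lem:game} with $a=2^{|\sigma|}$ and $b=a+1$, and put
\[
O_i=\bigcup\big\{A^k_t(\tau):(k,\tau)\in V_i,\ t\in\Nat,\ M^k_t(\tau)\leq b\big\}.
\]
These classes are uniformly effectively open, and $\mu(O_i)\leq b2^{-i}$.
By the Kraft--Chaitin theorem there is an $i$ such that $O_i$ has no $c$-incompressible member.
Let $(k,\tau)\in V_i$ be the pair provided by the lemma. By (ii) we have $A^k(\tau)\subseteq O_i$, so $\tau$
excludes $k$. This proves the claim.

Consequently, the reals whose prefixes exclude infinitely many $k$ form a dense $G_\delta$ class.
The intersection of these classes over all $\Psi$ and $c$ is comeager. Let $X$ belong to it, and let
$(\Phi_e,Y_e)$, $e<r$, be codes for $X$ with random oracles.
Define $\Psi$ so that it simulates $\Phi_e^Z$ on the oracle $1^e0Z$, for each $e<r$.
Choose $c\geq r$ such that all the reals $1^e0Y_e$ are $c$-incompressible.
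If the $e$th code is tight on $I_k$ for $g$, then $1^e0Y_e$ is tight on $I_k$ for $\Psi$ and $g+c$.
So for each of the infinitely many $k$ excluded by prefixes of $X$, none of the $r$ codes is tight on $I_k$.
This completes the proof of Theorem \ref{thm:cost}.

\end{document}
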